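# The Statistical Rate of $f$-Divergence-Regularized Offline Reinforcement Learning under Single-Policy Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline contextual bandits, regularization by reverse KL, forward KL or $\chi^2$ improves the suboptimality from $n^{-1/2}$ to $n^{-1}$ once the data cover the optimal policy. We determine what happens beyond one step, for every smooth $f$-divergence that satisfies a doubling condition. With a realizable *model class*, we characterize the minimax rate by an explicit formula in the function $xf''(x)$. For the $\alpha$-divergence the rate is $n^{-(1+|\alpha-1|)/(1+2|\alpha-1|)}$. Reverse KL is therefore the only member of this family that keeps the fast rate, while forward KL and $\chi^2$ both have rate $n^{-2/3}$. With a Bellman-complete *value class*, we show that no such divergence improves on $n^{-1/2}$, even with two actions, a uniform reference policy and constant concentrability. Both lower bounds have versions for trajectories of the reference policy, with polylogarithmic horizon.

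## 1 Introduction

Many reinforcement learning (RL) methods, including those used to fine-tune language models, maximize expected reward minus $\eta^{-1}$ times a divergence from a reference policy $\pi^{\rm ref}$. In offline contextual bandits, these objectives are statistically easier than reward maximization. If the $n$ samples cover the optimal policy, a condition called *single-policy concentrability*, then suboptimality $\tilde O(n^{-1})$ is attainable under reverse KL (Zhao et al., 2026b; Ji et al., 2026) and under forward KL (Zhao et al., 2026a). For $\chi^2$, even this coverage condition is unnecessary (Zhao et al., 2026b).

**Table 1.** Minimax dependence on $n$ under single-policy concentrability. The last two columns are established here for independently sampled transitions.

| Regularizer | $xf''(x)$ | Bandits (known) | MDPs, model class | MDPs, complete value class |
|---|---|---|---|---|
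| Reverse KL | $1$ | $n^{-1}$ | $n^{-1}$ | $n^{-1/2}$ |
| Forward KL | $1/x$ | $n^{-1}$ | $n^{-2/3}$ | $n^{-1/2}$ |
| $\chi^2$ | $x$ | $n^{-1}$ | $n^{-2/3}$ | $n^{-1/2}$ |
| $\alpha$-divergence, $a=\lvert\alpha-1\rvert$ | $x^{\alpha-1}$ | | $n^{-\frac{1+a}{1+2a}}$ | $n^{-1/2}$ |

Much less is known for Markov decision processes (MDPs). Fast rates under single-policy concentrability have been proved for tabular models with reverse KL (Hao et al., 2026; Liu, 2026). With general value function approximation, the best available rate is $n^{-1/2}$ (Liu, Snyder and Wei, 2026). Zhao et al. (2026a) list multi-step problems as open for forward KL, and explain why their argument does not cover general $f$. This leaves two questions.

> *What is the statistical rate of multi-step offline RL under a given $f$-divergence regularizer?*

> *Does single-policy concentrability still give fast rates under general function approximation?*

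We answer both.

- **Model classes.** One algorithm, which is not told the concentrability coefficient, attains an explicit rate $\Phi_f$ (Theorem 3.1). A lower bound with horizon three matches it up to constants and a rescaling of $\eta$ (Theorem 4.1). The formula includes the dependence on coverage and the transition to the unregularized rate.
- **Value classes.** Under Bellman completeness, regularization does not improve the unregularized rate $n^{-1/2}$ (Theorem 4.3). For reverse KL, this separates model-based from value-based learning by a square root.

**Notation.** We write $[N]=\{1,\dots,N\}$ and ${\rm Hel}^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on the constant $D$ of Assumption 2.1.

### 1.1 Key Related Works

**Fast rates for regularized objectives.** Erol and Guo (2026) show that the quadratic coverage dependence of Zhao et al. (2026a) is optimal in tabular bandits. Wu et al. (2026) study general $f$-divergences in online preference learning. For reverse KL in tabular MDPs, Hao et al. (2026) analyze pessimistic Q-learning, and Liu (2026) proves a lower bound and matches it at high temperature.

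**Partial coverage with function approximation.** Unregularized $n^{-1/2}$ guarantees are due to Uehara and Sun (2022) for model classes and to Xie et al. (2021) for value classes. For regularized objectives, Liu, Snyder and Wei (2026) improve the $n^{-1/4}$ rate of Uehara et al. (2023) to $n^{-1/2}$. They also show that, without regularization, completeness under the optimality operator does not suffice for learning.

Our value-class lower bound borrows two devices. Hiding latent states behind random names comes from Foster et al. (2022), and Liu, Snyder and Wei (2026) use it with a complete class. Lengthening the horizon to handle trajectory data comes from Jia et al. (2024).

## 2 Preliminaries

An MDP has finite layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$ and a finite action set at each state. A *model* $M$ assigns to each pair $(s,a)$ in layer $h$ a finitely supported law $M_h(s,a)$ of the reward $r\in[0,1]$ and the next state $s'$. The true model is $M^*$. Policies are Markov, and $\pi^{\rm ref}$ is known and has full support. The objective is

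$$J(\pi)=\mathbb E_\pi\sum_{h=1}^H\big[r_h-\Omega_{s_h}(\pi)\big],\qquad \Omega_s(\pi)=\frac1\eta\sum_a\pi^{\rm ref}(a|s)\,f\Big(\frac{\pi(a|s)}{\pi^{\rm ref}(a|s)}\Big).$$

Values of $f$ and $f'$ at $0$ are understood as limits.

**Assumption 2.1.** The function $f$ is twice continuously differentiable on $(0,\infty)$, with $f(1)=f'(1)=0$ and $f''(1)=1$. The *curvature* $\kappa(x):=xf''(x)$ is positive, and $\kappa(y)\le D\kappa(x)$ whenever $x/2\le y\le2x$.

The conditions at $1$ are normalizations. The $\alpha$-divergences have $\kappa(x)=x^{\alpha-1}$. They include forward KL ($\alpha=0$), squared Hellinger ($\alpha=1/2$), reverse KL ($\alpha=1$) and $\chi^2$ ($\alpha=2$). The Jensen–Shannon divergence has $\kappa(x)=2/(1+x)$.

For $Q=(Q_1,\dots,Q_H)$, define

$$V^\pi_Q(s)=\langle\pi(\cdot|s),Q(s,\cdot)\rangle-\Omega_s(\pi),\qquad V_Q(s)=\max_\pi V_Q^\pi(s),\qquad \ell_Q(s,\pi)=V_Q(s)-V_Q^\pi(s).$$

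The Bellman operators are $\mathcal T_hQ_{h+1}=\mathbb E[r+V_Q(s')|s,a]$ and $\mathcal T^\pi_hQ_{h+1}=\mathbb E[r+V^\pi_Q(s')|s,a]$, with zero values after step $H$. Telescoping gives the standard identity

$$V_Q(s_1)-J(\pi)=\mathbb E_\pi\sum_h\Big[\ell_Q(s_h,\pi)+(Q_h-\mathcal T_hQ_{h+1})(s_h,a_h)\Big].\tag{1}$$

Let $Q^*_h=\mathcal T_hQ^*_{h+1}$, which takes values in $[0,H]$. The optimal policy $\pi^*$ attains the maximum in $V_{Q^*}$. By (1),

$${\rm SubOpt}(\pi):=J(\pi^*)-J(\pi)=\mathbb E_\pi\sum_h\ell_{Q^*}(s_h,\pi).\tag{2}$$

**Data.** For each $h$ the learner sees $n$ i.i.d. tuples $(s,a,r,s')$, with $s\sim\mu_h$, $a\sim\pi^{\rm ref}(\cdot|s)$ and $(r,s')\sim M_h^*(s,a)$. With *independent transitions*, the layers are sampled independently. With *trajectories*, the tuples come from $n$ episodes of $\pi^{\rm ref}$. Our upper bounds hold in both cases.

**Definition 2.2 (Single-policy concentrability).** Let $d_h^\pi$ be the occupancy measure of $\pi$ at step $h$. Then
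$$C^{\pi^*}:=\max_{h,s,a}\frac{d_h^{\pi^*}(s,a)}{\mu_h(s)\pi^{\rm ref}(a|s)}.$$

In a contextual bandit, this is the coefficient of Zhao et al. (2026a).

### 2.1 Function Approximation

We consider the two usual kinds of prior knowledge.

**Assumption 2.3 (Model class).** $M^*$ lies in a known finite class $\mathcal M$.

**Assumption 2.4 (Complete value class).** The learner knows finite classes $\mathcal F_h$ of $[-H,H]$-valued functions and finite classes $\Pi_h$ of step-$h$ policies, with $\mathcal F_{H+1}=\{0\}$, such that:

- (i) $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$;
- (ii) $\pi_h^*\in\Pi_h$, and $\mathcal T^\pi_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for every $\pi\in\prod_h\Pi_h$.

Either part implies $Q_h^*\in\mathcal F_h$. We write $|\mathcal F|=\max_h|\mathcal F_h|$ and $|\Pi|=\max_h|\Pi_h|$.

## 3 Algorithms and Upper Bounds

Assumption 2.1 is in force from now on. Proofs for this section are in Appendix A.

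### 3.1 Algorithm for Model Classes

Let $I(\eta)=\{x>0:|f'(x)|\le\eta\}$ and $m_C(x)=\min\{x,1,C/x\}$. The rate is

$$\Phi_f(\eta,C,\tau):=\sup_{x\in I(\eta)}\ \min\Big\{\frac{\eta C\tau}{\kappa(x)},\ \sqrt{m_C(x)\,C\tau}\Big\}.\tag{3}$$

Here $x$ is a value of the ratio $\pi^*/\pi^{\rm ref}$, and $I(\eta)$ describes the ratios that bounded rewards can produce. At any step, $\pi^*$ takes an action of ratio $x$ with probability at most $m_C(x)$. The two terms are the cost of estimation on these actions with and without the help of curvature.

Write $\pi_M$ for the optimal policy of a model $M$, and $P^{M,\pi}$ for the law of an episode.

**Algorithm 1.**

1. Let $\mathcal L_h(M)$ be the log-likelihood of the step-$h$ data, and let $\iota=\log(H|\mathcal M|/\delta)$. Set
$$\mathcal V=\Big\{M\in\mathcal M:\ \mathcal L_h(M)\ge\max_{M'\in\mathcal M}\mathcal L_h(M')-2\iota\ \text{ for all }h\Big\}.$$
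2. For $M\in\mathcal V$, compute $U(M)=\max_{M'\in\mathcal V}{\rm Hel}^2(P^{M,\pi_M},P^{M',\pi_M})$.
3. Output $\hat\pi=\pi_{\hat M}$, where $\hat M$ minimizes $U$ over $\mathcal V$. If $\mathcal V$ is empty, output $\pi^{\rm ref}$.

**Theorem 3.1.** Under Assumption 2.3, with probability at least $1-\delta$, Algorithm 1 satisfies
$${\rm SubOpt}(\hat\pi)\lesssim H^6\,\Phi_f\Big(\eta H,\ C^{\pi^*},\ \frac{\log(H|\mathcal M|/\delta)}n\Big).$$

For the $\alpha$-divergence, put $a=|\alpha-1|$, and assume $\eta\ge1/a$ if $a>0$. The supremum in (3) is attained in $(0,1]$ if $\alpha>1$ and in $[C,\infty)$ if $\alpha<1$. In each case that range lies in $I(\eta)$, and balancing the two terms gives

$$\Phi_f(\eta,C,\tau)=\sqrt{C\tau}\,\min\Big\{1,\ \big(\eta^2C^{1+2(1-\alpha)_+}\tau\big)^{\frac1{2+4a}}\Big\}.\tag{4}$$

For small $\tau$, this equals $\eta C\tau$ for reverse KL, $\eta^{1/3}C\tau^{2/3}$ for forward KL, and $\eta^{1/3}(C\tau)^{2/3}$ for $\chi^2$.

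**Remark 3.2.** If also $\pi^*\le A\pi^{\rm ref}$ at every state, the proof allows the supremum to be restricted to $x\le A$. Forward KL then has suboptimality $O(H^7\eta AC^{\pi^*}\iota/n)$. In a contextual bandit $A=C^{\pi^*}$, which recovers the quadratic dependence found by Zhao et al. (2026a). In an MDP, $C^{\pi^*}$ does not bound $A$.

### 3.2 Algorithm for Value Classes

The following benchmark is the argument of Xie et al. (2021), with the regularizer treated as a known cost.

**Proposition 3.3.** Under Assumption 2.4(ii), Bellman-consistent pessimism achieves, with probability at least $1-\delta$,
$${\rm SubOpt}(\hat\pi)\lesssim H^2\sqrt{C^{\pi^*}\log(H|\mathcal F||\Pi|/\delta)/n}.$$

This bound ignores curvature. The next section shows that its dependence on $n$ is nevertheless optimal.

## 4 Minimax Lower Bounds

Proofs for this section are in Appendix B. Estimators may be randomized. Define

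$$L=4\lceil\log_2n\rceil,\qquad\psi(q)=\tfrac12\big[f(2q)+f(2-2q)\big],\qquad\eta_L=100L\,\psi\big(\tfrac1{100L}\big).$$

Under Assumption 2.1, $\eta_L$ is polylogarithmic in $n$. It is $O(\log n)$ for reverse KL and $\chi^2$, and $O(\log n\log\log n)$ for forward KL.

**Theorem 4.1 (Model classes).** Let $\eta\ge8D$, $C\ge1$, $d\in\mathbb N$ and $n\ge\max\{Cd,2\}$. In each setting below there is a class of $2^d$ models, with at most three actions per state, such that every estimator has
$${\rm SubOpt}(\hat\pi)\gtrsim\Phi_f\big(\eta/(8D),\,C,\,d/n\big)$$
with probability at least $1/4$ on some model of the class.

- (a) Independent transitions, with $H=3$, $O(d)$ states and $C^{\pi^*}\le16C$.
- (b) Trajectories, provided $\eta\ge\eta_L$, with $H=O(L^2)$ and $C^{\pi^*}\lesssim C+L$.

Constant factors in $C$ are harmless, since $\Phi_f(\eta,cC,\tau)\le c\,\Phi_f(\eta,C,\tau)$ for $c\ge1$.

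**Corollary 4.2.** Fix $H\ge3$ and $\delta=1/5$, and consider independent transitions with $C^{\pi^*}\le C$ and $|\mathcal M|\le 2^d$.

1. For the $\alpha$-divergence, the minimax rate is (4) with $\tau=d/n$, up to constants depending on $\alpha$ and $H$. This holds whenever $n\ge Cd$ and $\eta,C$ exceed constants depending on $\alpha$.
2. A guarantee of a constant times $\eta Cd/n$, valid for all $\eta,C,d,n$, is attainable if and only if $\inf_{x>0}xf''(x)>0$.

Part 1 and the sufficiency in part 2 are immediate from Theorems 3.1 and 4.1. For necessity, fix any $x$, take $\eta\ge8D$ with $x\in I(\eta/(8D))$, and let $n$ grow. The lower bound is then $\gtrsim\eta Cd/(n\kappa(x))$.

**Theorem 4.3 (Value classes).** There is an absolute constant $n_0$ such that the following holds for $N\ge n\ge n_0$, $1\le C\le n/\log N$ and $\eta\ge\eta_L$. In each setting below there is a family of MDPs with at most two actions per state, uniform $\pi^{\rm ref}$ and common function classes, such that every estimator has
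$${\rm SubOpt}(\hat\pi)\gtrsim\sqrt{C\log N/n}$$
with probability at least $1/2$ on some member.

- (a) Independent transitions from a known $\mu$, with $H=O(L)$ and $C^{\pi^*}\le8C$. Both parts of Assumption 2.4 hold, and $\log(|\mathcal F||\Pi|)=O(L\log N)$.
- (b) Trajectories, for $C=1$, with $H=O(L^2)$ and $C^{\pi^*}=O(L)$. Assumption 2.4(i) holds, and $|\mathcal F|\le N$.

Taking $N=n$ and $\eta=\eta_L$ rules out every bound of the form ${\rm poly}(H,\eta,C^{\pi^*},\log(|\mathcal F||\Pi|))\cdot n^{-1/2-c}$ with $c>0$. Part (a) matches Proposition 3.3 up to logarithmic factors. The theorem also shows that the $\epsilon^{-2}$ sample complexity of Liu, Snyder and Wei (2026) for soft Q-learning has the optimal exponent.

## 5 Technical Overview

### 5.1 Limitations of the Bandit Routines

In a bandit, the context distribution is the same in the data and under every policy. Three things change in an MDP.

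First, $\pi^*$ can have a very large action ratio at a state that it seldom visits. This matters when $\kappa(x)\to0$ as $x\to\infty$, as for forward KL.

Second, an action that $\pi^*$ seldom takes can lead to states with little data. This matters when $\kappa(x)\to0$ as $x\to0$, as for $\chi^2$.

Third, the learner cannot tell from $\pi/\pi^{\rm ref}$ whether $\pi$ is covered. Algorithm 1 tests the needed consequence of coverage by running each candidate policy in all plausible models. Theorem 4.3 shows that a complete value class offers no substitute for this test.

### 5.2 Our Key Technique

Let $\hat Q$ be the optimal action-value function of $\hat M$, and set $Z=\sum_h(\hat Q_h-\mathcal T_h\hat Q_{h+1})(s_h,a_h)$. Abbreviate $P^\pi=P^{M^*,\pi}$. Apply (1) to $\hat\pi$ and to $\pi^*$, using $\ell_{\hat Q}(\cdot,\hat\pi)=0$ and $\ell_{\hat Q}\ge0$. With Cauchy–Schwarz, this gives

$${\rm SubOpt}(\hat\pi)\le\mathbb E_{\hat\pi}Z-\mathbb E_{\pi^*}Z\le{\rm Hel}(P^{\hat\pi},P^{\pi^*})\sqrt{2\mathbb E_{\hat\pi}Z^2+2\mathbb E_{\pi^*}Z^2}.\tag{5}$$

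The first inequality also appears in Zhao et al. (2026a) and Liu (2026), who continue with pointwise pessimism. We use the selection rule to control both second moments. The next lemma then closes the loop by bounding the Hellinger distance in terms of suboptimality.

**Lemma 5.1.** Let $C=C^{\pi^*}$ and $t\in(0,1]$, and suppose $\kappa\ge\kappa_0>0$ on $I(\eta H)\cap[t,C/t]$. Then every policy $\pi$ satisfies
$${\rm Hel}^2(P^\pi,P^{\pi^*})\le16H^2t+\frac{64DH\eta}{\kappa_0}\,{\rm SubOpt}(\pi).$$

*Proof.* Let $B(y,x)=f(y)-f(x)-f'(x)(y-x)$. For $x>0$, we have $f''\ge\kappa(x)/(2Dx)$ on $[x/2,2x]$. Hence $B(y,x)\ge\kappa(x)(y-x)^2/(4Dx)$ when $|y-x|\le x/2$. By convexity, $B(y,x)\ge\kappa(x)|y-x|/(8D)$ for all other $y\ge0$. Since $(\sqrt y-\sqrt x)^2\le\min\{(y-x)^2/x,|y-x|\}$,

$$B(y,x)\ge\frac{\kappa(x)}{8D}(\sqrt y-\sqrt x)^2.\tag{6}$$

Fix a state $s$. Let $x_a$ and $y_a$ be the ratios of $\pi^*$ and $\pi$ to $\pi^{\rm ref}$. By the KKT conditions, there is $\lambda$ with

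$$\eta\,(Q^*(s,a)-\lambda)\le f'(x_a),\quad\text{with equality if }x_a>0.\tag{7}$$

This has two consequences.

- We have $\eta\,\ell_{Q^*}(s,\pi)\ge\sum_a\pi^{\rm ref}(a|s)B(y_a,x_a)$.
- Some ratio is at least $1$ and some ratio is at most $1$, so $\lambda\in[0,H]$ and $|f'(x_a)|\le\eta H$. Thus every positive number between $x_a$ and $1$ lies in $I(\eta H)$.

Call $s$ *good* if $x_a\le C/t$ for all $a$. We claim that at a good state,
$$(\sqrt{y_a}-\sqrt{x_a})^2\le2t+16D\,B(y_a,x_a)/\kappa_0.$$
If $x_a\ge t$, this follows from (6). If $x_a,y_a\le t$, it is immediate. If $x_a<t<y_a$, bound the left side by $2t+2(\sqrt{y_a}-\sqrt t)^2$. Then apply (6) at $t$ and use $B(y_a,t)\le B(y_a,x_a)$.

Averaging over $\pi^{\rm ref}$ gives, at good states,
$${\rm Hel}^2(\pi(\cdot|s),\pi^*(\cdot|s))\le2t+16D\eta\,\ell_{Q^*}(s,\pi)/\kappa_0.$$

At any other state, Definition 2.2 gives $d_h^{\pi^*}(s)\le t\mu_h(s)$. These states have total mass at most $t$ under $d_h^{\pi^*}$, and ${\rm Hel}^2\le2$. Therefore
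$$\sum_s\min\{d_h^\pi(s),d_h^{\pi^*}(s)\}\,{\rm Hel}^2(\pi(\cdot|s),\pi^*(\cdot|s))\le4t+\frac{16D\eta}{\kappa_0}\,\mathbb E_\pi\ell_{Q^*}(s_h,\pi).$$
Sum over $h$, and apply (2) and the chain rule of Lemma C.1. ∎

## 6 Conclusion, Limitations, and Future Work

The fast rates of regularized bandits extend to MDPs under single-policy concentrability only in part. With a model class, the rate is determined by $xf''(x)$, and a uniform fast rate requires curvature comparable to or greater than that of reverse KL. With a complete value class, the minimax exponent is $1/2$ for every regularizer considered here.

Several points remain open. We have not optimized the powers of $H$, and Algorithm 1 enumerates the class. The trajectory lower bounds use polylogarithmic $H$ and $\eta$, so they do not exclude fast rates with constants exponential in these parameters. We do not know whether Theorem 4.3(b) holds under Assumption 2.4(ii). Under Assumption 2.4(i) alone, we have no matching upper bound for general $f$.

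## Appendix A. Missing Proofs in Section 3

### A.1 Proof of Theorem 3.1

Write $C=C^{\pi^*}$, $\tau=\iota/n$ and $g_h^M(s,a)={\rm Hel}^2(M_h(s,a),M_h^*(s,a))$. Let $\mathbb E_\mu$ denote expectation under the step-$h$ data distribution.

**Confidence set.** For each $M$ and $h$,
$$\mathbb E\exp\big(\tfrac12[\mathcal L_h(M)-\mathcal L_h(M^*)]\big)=\big(1-\tfrac12\mathbb E_\mu g_h^M\big)^n.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\mathcal L_h(M)-\mathcal L_h(M^*)\le2\iota-n\,\mathbb E_\mu g_h^M\quad\text{for all }M,h.$$
On this event $M^*\in\mathcal V$. Moreover, every $M\in\mathcal V$ has $\mathbb E_\mu g_h^M\le4\tau$, and hence $\mathbb E_{\pi^*}g_h^M\le4C\tau$.

**Second moments.** Lemma C.1(a) gives $U(M^*)\le16H^2C\tau$. Since $\hat M$ minimizes $U$ and $M^*\in\mathcal V$,
$${\rm Hel}^2(P^{\hat M,\hat\pi},P^{M^*,\hat\pi})\le16H^2C\tau.$$
Lemma C.1(b) then gives $\mathbb E_{\hat\pi}g_h^{\hat M}\le64H^2C\tau$.

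The residual $\hat Q_h-\mathcal T_h\hat Q_{h+1}$ is the difference between the means of $r+V_{\hat Q}(s')\in[0,H]$ under $\hat M_h$ and $M_h^*$. Its square is therefore at most $H^2g_h^{\hat M}$. Thus $Z^2\le H^3\sum_hg_h^{\hat M}$, and (5) yields

$$S^2\lesssim H^6C\tau\,{\rm Hel}^2(P^{\hat\pi},P^{\pi^*}),\qquad S:={\rm SubOpt}(\hat\pi).\tag{8}$$

**Choice of threshold.** Let $\Phi=\Phi_f(\eta H,C,\tau)$ and $t=2\Phi^2/(C\tau)$. If $t>1$, then (8) gives $S\lesssim H^3\sqrt{C\tau}\lesssim H^3\Phi$.

Otherwise, take any $x\in I(\eta H)\cap[t,C/t]$. Then $m_C(x)\ge t$, so the second term in (3) exceeds $\Phi$. The first term must be at most $\Phi$, which means $\kappa(x)\ge\kappa_0:=\eta HC\tau/\Phi$. Lemma 5.1 and (8) give $S^2\lesssim H^8\Phi^2+H^6\Phi S$. Hence $S\lesssim H^6\Phi$. ∎

### A.2 Proof of Proposition 3.3

Let $\tau=\log(H|\mathcal F||\Pi|/\delta)/n$. Discard policies with $\Omega_s(\pi)>H$ at some state. This keeps $\pi^*$.

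For $Q_h\in\mathcal F_h$, consider the empirical squared loss against the targets $r+V_Q^\pi(s')$. Let $e^2=\mathbb E_\mu(Q_h-\mathcal T_h^\pi Q_{h+1})^2$. By Bernstein's inequality and a union bound, the excess of this loss over that of $\mathcal T_h^\pi Q_{h+1}\in\mathcal F_h$ lies between $e^2/2-O(H^2\tau)$ and $3e^2/2+O(H^2\tau)$.

Let $\mathcal F_\pi$ consist of the sequences $Q$ that minimize the empirical loss at each step up to a suitable $O(H^2\tau)$. Then $\mathcal F_\pi$ contains the action-value function of $\pi$, and all its members have $e^2\lesssim H^2\tau$. Output the policy $\hat\pi$ that maximizes $\min_{Q\in\mathcal F_\pi}V_Q^\pi(s_1)$. For some $Q\in\mathcal F_{\pi^*}$,
$$J(\hat\pi)\ge V_Q^{\pi^*}(s_1)=J(\pi^*)+\mathbb E_{\pi^*}\sum_h(Q_h-\mathcal T_h^{\pi^*}Q_{h+1})\ge J(\pi^*)-O\big(H^2\sqrt{C^{\pi^*}\tau}\big).\qquad∎$$

## Appendix B. Missing Proofs in Section 4

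### B.1 Two Gadgets

A *binary* state has two actions and a uniform reference policy. Playing one of them with probability $q$ costs $\psi(q)/\eta$. Other states have a single action unless stated otherwise. The *sink* is absorbing and pays zero.

In this subsection $\eta\ge\eta_L$. Playing a chosen action with probability $1-\frac1{100L}$ therefore costs at most $\frac1{100L}$.

**Lock.** A lock of length $K\in[L]$ is a chain of $K$ binary states. The action "exit" pays $e\in[0,1]$ and moves to the sink. Continuing $K$ times leads to a Bernoulli *prize* of mean $u$. The reference policy reaches the prize with probability $2^{-K}$.

**Lemma B.1.** The optimal value $v(u)$ of a lock is convex in $u$, has slopes in $[0,1]$, and satisfies
$$\max\{u,e\}-0.02\le v(u)\le\max\{u,e\}.$$
If $u\le e$, the optimal policy continues with probability at most $1/2$ at each state.

*Proof.* The value of each policy is affine in $u$, has slope in $[0,1]$, and is at most $\max\{u,e\}$. Playing towards the better reward with probability $1-\frac1{100L}$ at each step misses it with probability at most $0.01$ and costs at most $0.01$. If $u\le e$, continuing is never worth more than exiting, and $\psi$ is symmetric and strictly convex. ∎

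**Gate.** The gate has $L$ blocks of $L$ binary steps. Its state lies in $\{\mathsf R,\mathsf U_+,\mathsf U_-\}$ and starts at $\mathsf U_+$. Let $\zeta=1-2^{-1/L}\ge1/(2L)$.

- Action $1$ pays $1$ and leaves the state unchanged.
- Action $0$ pays $0$. Unless the state is $\mathsf R$, it is redrawn as $\mathsf U_+$ with probability $\zeta$ and as $\mathsf U_-$ otherwise.
- At the end of each block, $\mathsf U_+$ becomes $\mathsf R$ and $\mathsf U_-$ becomes $\mathsf U_+$.

The output is $b=\mathsf R$ if the final state is $\mathsf R$, and $b=\mathsf U$ otherwise.

**Lemma B.2.**

1. Given any action sequence with a $0$ in every block, $b$ is uniform. Under $\pi^{\rm ref}$, such sequences have probability at least $1-L2^{-L}$, so each output has probability at least $1/4$.
2. Under $\pi^{\rm ref}$, every reachable state-action pair of the gate has probability $\gtrsim1/L$.
3. If the optimal value after the gate does not depend on $b$, then $\pi^*$ produces $b=\mathsf U$ with probability at most $50^{-L}$.

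*Proof.* (1) In each block the last redraw decides whether the state becomes $\mathsf R$. So $b=\mathsf U$ with probability $(1-\zeta)^L=1/2$.

(2) Each block starts at $\mathsf U_+$ with probability at least $1/4$. Given this, $\mathsf U_+$ has probability at least $\zeta$ throughout the block. After the first step, $\mathsf U_-$ has probability at least $(1-\zeta)/2$. From the second block on, $\mathsf R$ has probability at least $\zeta$.

(3) At every gate state, $\pi^*$ plays $1$ with the probability $q$ that maximizes $q-\psi(q)/\eta$. The maximum is at least $1-\frac1{50L}$, and so is $q$. Each block is thus all ones with probability at least $49/50$, independently of the others. Such a block forces $b=\mathsf R$. ∎

### B.2 Proof of Theorem 4.1

We use paired actions with unknown signs, as in Zhao et al. (2026a) and Erol and Guo (2026). The new element is to control separately how often a pair is reached and how often its rewards are observed.

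**Parameters.** Let $\tau=d/n$ and $\eta'=\eta/(8D)\ge1$. Choose $x\in I(\eta')$ at which the minimum in (3) is at least $\Phi_f(\eta',C,\tau)/2$. We make two adjustments, neither of which decreases this minimum.

- If $x<1$ and the first term exceeds the second, increase $x$ until the terms meet or $x=1$.
- If then $m_C(x)<C\tau$, replace $x$ by $1$. The minimum was below $C\tau$, and at $x=1$ it is at least $C\tau$.

With $m=m_C(x)$, we now have $m\ge C\tau$. If $x<1$, we also have $\eta'\sqrt{C\tau/m}\le\kappa(x)$. Set

$$p=\tfrac18\min\{1,1/x\},\quad\rho_1=\min\{1,C/x\},\quad\rho_2=\min\{1,x/C\},\quad\Delta=\frac{\sqrt{C\tau/m}}{32D^2}.$$

Checking the cases $x<1$, $1\le x\le C$ and $x>C$ gives

$$\rho_1px=m/8,\qquad\rho_2p=m/(8C),\qquad\rho_1x\le C.\tag{9}$$

**Decision states.** Models are indexed by $\theta\in\{\pm1\}^d$. There are states $u_1,\dots,u_d$, each with actions $0,+,-$ and reference probabilities $1-2p,p,p$. Action $\pm$ at $u_i$ leads towards a Bernoulli prize of mean $\frac12\pm\theta_i\Delta$. In both settings we will have
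$$Q^*(u_i,\pm)=\bar q\pm\theta_i\Delta',\qquad\bar q\in[\tfrac14,\tfrac34],\quad\Delta'\in[\Delta/2,\Delta],$$
where $\bar q$ and $\Delta'$ do not depend on $\theta$.

Let $x_0=(1-2px)/(1-2p)\in[\frac34,\frac43]$. Action $0$ pays
$$r_0=\bar q-(f'(x)-f'(x_0))/\eta$$
and moves to the sink. Since $|f'(x)|\le\eta'$ and $|f'(x_0)|\le D$, we have $r_0\in[0,1]$. By (7), the optimal ratios for the unperturbed values $(r_0,\bar q,\bar q)$ are $(x_0,x,x)$. Let $\lambda_0$ be their multiplier.

**Separation.** Let $W(y)$ be the optimal value for action values $(r_0,\bar q+y,\bar q-y)$. It is even in $y$. For $0\le w\le1/2$, testing the ratios $(x_0,x(1+w),x(1-w))$ gives
$$W(\Delta')-W(0)\ge2px\big(w\Delta'-D\kappa(x)w^2/\eta\big).$$
Taking $w=\min\{1/2,\eta\Delta'/(2D\kappa(x))\}$, we obtain
$$G:=W(\Delta')-W(0)\gtrsim px\min\{\Delta,\eta\Delta^2/\kappa(x)\}.$$
For any policy, the losses $\ell_{Q^*}(u_i,\pi)$ under the two signs sum to at least $2G$, because the perturbations cancel in the sum.

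**Optimal probabilities.** We claim that $\pi^*(\pm|u_i)\le8px$. If $x\ge1$, the right side equals $1$. If $x<1$, then
$$2\eta\Delta\le\kappa(x)/(2D)\le f'(2x)-f'(x).$$
Suppose one of the actions $\pm$ had ratio above $2x$. Then (7) would give $\lambda<\lambda_0-\Delta$. By (7) again, all three ratios would exceed their unperturbed values, contradicting normalization.

**Setting (a).** The initial state moves to each $u_i$ with probability $\rho_1/d$, and otherwise to the sink. Action $\pm$ moves directly to its prize state, so $\bar q=1/2$ and $\Delta'=\Delta$.

Let $\mu_2$ give mass $1/(2d)$ to each $u_i$, and let $\mu_3$ give mass $\rho_2p/d$ to each prize state. All remaining mass goes to the sink. By (9), the concentrability ratio is at most $16\rho_1x\le16C$ at $(u_i,\pm)$. It is at most $8C$ at prize states, and at most $3$ elsewhere.

**Setting (b).** By (9), both $\rho_1$ and $\rho_2$ are at least $1/n$. Put each prize behind a lock with exit reward $0$ and length $K$, where $2^{-K}\in[\rho_2/2,\rho_2]$. Since $v(0)=0$, Lemma B.1 shows that $v$ has slopes in $[1/2,1]$ on $[1/4,3/4]$. Thus $\bar q$ and $\Delta'$ are as required.

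The initial state moves to the sink or to a gate, each with probability $1/2$. Output $\mathsf U$ leads to a uniformly random $u_i$. Output $\mathsf R$ does so with probability $\rho_1$, and otherwise leads to a state that pays $W(\Delta')$ and moves to the sink. Both outputs have optimal value $W(\Delta')$.

By Lemma B.2, each $u_i$ is reached with probability:

- at least $\rho_1/(2d)$ under every policy;
- at most $\rho_1/d$ under $\pi^*$;
- between $1/(8d)$ and $1/d$ under $\pi^{\rm ref}$.

By (9), the concentrability ratio is $O(C)$ at decision states, in locks and at prizes. It is $O(L)$ in the gate and $O(1)$ elsewhere.

**Testing.** In both settings, each prize is observed with probability at most $\rho_2p/d$ per sample. The KL divergence between Bernoulli laws of means $\frac12\pm\Delta$ is at most $22\Delta^2$. Changing one sign therefore changes the data law by KL divergence at most
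$$2n\cdot\frac{\rho_2p}d\cdot22\Delta^2\le\frac1{50}.$$

Let $\hat\theta_i$ be the sign under which $\hat\pi$ has the smaller loss at $u_i$. For uniform $\theta$, Pinsker's inequality gives $\Pr(\hat\theta_i\ne\theta_i)\ge0.45$. So with probability at least $1/4$, at least $d/4$ signs are wrong.

By (2), each wrong sign contributes at least $G\rho_1/(2d)$ to the suboptimality. On this event,
$${\rm SubOpt}(\hat\pi)\gtrsim\rho_1G\gtrsim\min\Big\{\sqrt{mC\tau},\ \frac{\eta C\tau}{\kappa(x)}\Big\}\ge\tfrac12\Phi_f(\eta',C,\tau).\qquad∎$$

### B.3 Proof of Theorem 4.3

Each state near the end of the episode carries a code $z\in\{\pm1\}^N$, and the correct decision is $z_j$ for an unknown $j\in[N]$. Under the data distribution the coordinates rarely disagree, which makes $j$ hard to find. Under $\pi^*$, the decision depends on $j$ on a set of mass of order $n^{-1/2}$. The main task is to hide the shift between the two distributions from every Bellman backup.

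Set $\beta=c\sqrt{C\log N/n}$ for a small absolute constant $c\le1/4$. For large $n$ we have $\beta\ge1/n$. We first give the common construction and reduction, and then complete each setting.

#### Step 1: the common construction

There is an *entry layer* with three kinds of states.

- A *decision state* $(\sigma,\xi)\in\{\pm1\}\times\{\pm1\}^N$ has code $z=\sigma\xi$.
- A *noise state* is a code $z\in\{\pm1\}^N$.
- A *null state* pays a fixed reward and moves to the sink.

Decision and noise states begin gadgets whose states all remember the entry state. In world $j$, these gadgets depend on $j$ only through rewards paid at step $H$, and only through $z_j$. Shorter gadgets wait until step $H$. We will build them with the following properties.

**(P1)** In world $k$, the optimal value $V^k$ is $v_0+v_1z_k$ at decision states and $v_0'+v_1'z_k$ at noise states. Here $v_1,v_1'\in[\frac1{10},\frac17]$ and $v_0'\in[\frac12,\frac23]$.

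**(P2)** For any policy and decision state, the suboptimalities from that state in the cases $z_j=1$ and $z_j=-1$ sum to at least $1/8$.

Just before the entry layer is a *switch layer* with states $b\in\{\mathsf R,\mathsf U\}$. In world $j$, state $b$ draws the entry state from the following law $P_b^j$.

With probability $1/4$ it draws a decision state. The coordinates $\xi_k$ with $k\ne j$ are independent, with $\Pr(\xi_k=-1)=\beta$. Independently, under $\mathsf R$,
$$(\sigma,\xi_j)=(+,+),\ (+,-),\ (-,+)\quad\text{with probabilities}\quad\beta,\ \beta,\ 1-2\beta.$$
Under $\mathsf U$, we draw in the same way and then negate $\sigma$.

With the remaining probability $3/4$, state $\mathsf R$ moves to the null state and state $\mathsf U$ moves to a noise state. The null reward is $v_0'+\vartheta v_1$. The noise code has independent coordinates, which are uniform except that $\mathbb Ez_j=-\gamma$. We choose
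$$\vartheta=\tfrac23(1-2\beta)(1-4\beta),\qquad\gamma=\tfrac83\beta(1-2\beta)\,v_1/v_1'\le4\beta.$$

Let $\nu_b^j$ be the conditional law of a decision state under $P_b^j$. We record three facts.

**(F1)** Under both $\nu_{\mathsf R}^j$ and $\nu_{\mathsf U}^j$, the coordinates of $\xi$ are i.i.d. with $\Pr(\xi_k=-1)=\beta$. Under their average $\nu$, the sign $\sigma$ is uniform and independent of $\xi$. Thus $\nu$ does not depend on $j$.

**(F2)** We have $\nu_{\mathsf R}^j\le2\nu$ everywhere, and $\nu_{\mathsf R}^j\le4\beta\nu$ on $\{z_j=1\}$.

**(F3)** For every $k$, the function $V^k$ has the same mean under $P_{\mathsf R}^j$ and $P_{\mathsf U}^j$. This mean depends only on whether $k=j$.

The first two facts follow from the definition. For (F3), the mean of $z_k$ under $\nu_{\mathsf U}^j$ is $(1-2\beta)(1-4\beta)$ if $k\ne j$, and $1-2\beta$ if $k=j$. Under $\nu_{\mathsf R}^j$ it has the opposite sign. The difference of the two means of $V^k$ is therefore
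$$\tfrac12v_1(1-2\beta)(1-4\beta)-\tfrac34\vartheta v_1=0\qquad(k\ne j),$$
$$\tfrac12v_1(1-2\beta)-\tfrac34\vartheta v_1-\tfrac34\gamma v_1'=0\qquad(k=j).$$

**Hiding.** In the switch layer and all earlier layers except the first, replace each non-sink state by a large number of identical copies. Each visit uses a fresh uniform copy index. Name the copies in each layer by an independent uniformly random bijection. An instance consists of $j$ and these bijections, and we take $j$ uniform.

Draw the copy indices for the whole dataset in advance. Let $E$ be the event that no index is repeated within a layer. With enough copies, $\Pr(E)\ge0.9$.

Call the data with these names erased the *reduced data*. The event $E$ is independent of $j$ and the reduced data. Given $E$, the observed names are uniformly random distinct names, whatever the underlying states. So on $E$, the estimator is a randomized function of the reduced data.

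#### Step 2: a good policy gives a short list containing $j$

Fix a policy. For each $\sigma$, let $A_\sigma$ be the set of $\xi$ for which its suboptimality from $(\sigma,\xi)$ is below $1/16$ in the case $z_j=\sigma$. This set does not depend on $j$. With $\xi$ distributed as in (F1), let
$$I_k^\sigma=\Pr(A_\sigma\mid\xi_k=1)-\Pr(A_\sigma\mid\xi_k=-1).$$
The standardized coordinates of $\xi$ are orthonormal. Bessel's inequality gives
$$\beta(1-\beta)\sum_k(I_k^\sigma)^2\le{\rm Var}(\mathbf 1_{A_\sigma})\le\tfrac14.$$
Hence the list $\Lambda=\{k:\max_\sigma I_k^\sigma>1/2\}$ has size at most $4/\beta$. This is at most $N^{2/3}$ for large $n$.

The policy loses at least $1/16$ when $\xi_j=1$ and $\xi\notin A_\sigma$. By (P2), it also does so when $\xi_j=-1$ and $\xi\in A_\sigma$. Its expected loss is thus at least $\beta(1-I_j^+)/64$ under $P_{\mathsf R}^j$, and at least $\beta(1-I_j^-)/64$ under $P_{\mathsf U}^j$. By (2),

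$$j\notin\Lambda\quad\Longrightarrow\quad{\rm SubOpt}\ge\beta/128.\tag{10}$$

We will verify the following in each setting.

**(P3)** There is an event $E'$ of probability at least $0.9$, independent of $j$ and $E$, and a law $P_0$ that does not depend on $j$, with this property: given $E'$, the reduced data in each world have KL divergence $O(n\beta^2/C)$ from $P_0$.

For small $c$, this divergence is at most $\frac1{30}\log N$. If the reduced data were drawn from $P_0$, the event $j\in\Lambda$ would have probability at most $N^{-1/3}$. By the data processing inequality, as in Fano's method,
$$\Pr(j\in\Lambda\mid E,E')\le\frac{\frac1{30}\log N+\log2}{\frac13\log N}\le\frac15.$$
So $j\notin\Lambda$ with probability at least $1/2$, and (10) proves the theorem. It remains to verify (P1)–(P3), coverage and completeness.

#### Step 3: setting (a)

The initial state moves to $\mathsf R$. The switch layer is layer $2$, the entry layer is layer $3$, and $H=12L+3$. A noise state waits and pays a Bernoulli reward of mean $\frac12+z_j/8$.

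**Decision gadget.** This is a walk of $12L$ steps on $\{-L,\dots,L\}$, started at $0$. A position $i$ with $|i|<L$ is binary. Its actions $a=\pm1$ move to $i+a$ and pay zero. The endpoints are absorbing and pay, at each step,
$$g:=\max_q\Big\{\frac{2q-1}{8L}-\frac{\psi(q)}\eta\Big\}.$$
At step $H$, position $i$ pays a Bernoulli reward of mean $\frac12+z_j(L+i)/(8L)$. This reward carries no information at $i=-L$.

Testing $q=7/8$ shows $\frac1{16L}\le g\le\frac1{8L}$, so the maximizer satisfies $q^*\ge3/4$. By backward induction, the optimal value in world $k$ with $t$ moves left is
$$\frac12+\frac{z_k}8+\frac{z_ki}{8L}+gt.$$
The optimal policy $\pi^k$ plays $a=z_k$ with probability $q^*$. This proves (P1).

At an interior position, the local losses for the two signs of $z_j$ sum to at least $2g$. Every walk spends at least $L$ steps in the interior, and its law does not depend on $j$. Since $2gL\ge1/8$, (P2) holds.

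**Coverage.** First take $C=1$. Let $\mu_2$ be uniform on all copies of $\mathsf R$ and $\mathsf U$. Let $\omega_h^\pm$ be the law of the position at step $h$ under the optimal policy when $z_j=\pm1$. On decision gadgets, set
$$\mu_h=\tfrac14\,\nu\otimes(\omega_h^++\omega_h^-)\quad(3\le h<H),\qquad\mu_H=\tfrac14\,\nu\otimes(\beta\omega_H^++\omega_H^-).$$
Put the remaining mass on the null state at step $3$, and on the sink afterwards. This $\mu$ is the same in all instances.

By (F2), $d_h^{\pi^*}(s)\le4\mu_h(s)$ at every state. Hence $C^{\pi^*}\le8$. For general $C$, multiply each $\mu_h$ with $h\ge2$ by $1/C$, and put the remaining mass on the sink. Then $C^{\pi^*}\le8C$.

**Information.** Let $P_0$ use uniform noise codes, and draw the final rewards as if $z_j=\sigma$. By (F1), only two layers differ from $P_0$.

A layer-$2$ sample contributes KL divergence at most $\gamma^2/C$. A layer-$H$ sample differs only if $\xi_j=-1$ and $i\ne-L$, and then contributes $O(1)$.

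When $z_j=-1$, the optimal walk has drift at most $-1/2$. The gambler's ruin bound and Hoeffding's inequality give
$$\omega_H^-(i\ne-L)\le3^{-L}+e^{-L}\le\beta.$$
A layer-$H$ sample thus contributes $O(\beta^2/C)$. So (P3) holds with $E'$ the sure event.

**Completeness.** Let $\Pi_h=\{\pi_h^k:k\in[N]\}$, and let $\mathcal F_H$ contain the $N$ final mean reward functions. For $3\le h<H$, let $\mathcal F_h$ consist of all images of $\mathcal F_{h+1}$ under $\mathcal T_h$ and the operators $\mathcal T_h^\pi$. These operators do not depend on the instance, and $|\mathcal F_h|\le(N+1)^H$. Each step pays or costs at most $1/(8L)$ on the walk, so all values lie in $[-2,3]$.

We claim that for $h\ge3$, every $Q\in\mathcal F_h$ has an index $k$ such that:

- outside decision gadgets, $Q$ is the optimal action-value function of world $k$;
- on decision gadgets, $Q-z_k/8$ is invariant under the reflection $(\sigma,i,a)\mapsto(-\sigma,-i,-a)$.

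This holds at step $H$. Every backup preserves it, because $z_k$ is constant along a gadget, and the dynamics, intermediate rewards, regularizer and all policies $\pi^{k'}$ respect the reflection.

At the entry layer $i=0$. Therefore $V_Q$ and $V_Q^\pi$ differ from $V^k$ only at decision states, and there by a function of $\xi$ alone. By (F1) and (F3), each has the same mean under $P_{\mathsf R}^j$ and $P_{\mathsf U}^j$.

Every backup to layer $2$ is thus constant on the copies and zero on the sink, regardless of the bijections. Over all worlds there are at most $(N+1)^{H+2}$ such constants. Put the corresponding functions into $\mathcal F_2$ and $\mathcal F_1$. Both parts of Assumption 2.4 now hold.

#### Step 4: setting (b)

The episode starts with a gate, whose output is the switch state. Let $K=\lceil\log_2(1/\beta)\rceil$, so that $2K\le L$. Decision gadgets are locks of length $K$, and noise gadgets are locks of length $2K$. All have exit reward $1/2$ and a prize of mean $\frac12+z_j/4$, paid at step $H$.

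By Lemma B.1, the optimal value lies in $[0.73,0.75]$ if $z_j=1$, and in $[0.48,0.5]$ if $z_j=-1$. This gives (P1). The values of any fixed policy under the two signs sum to at most $1$, which gives (P2).

**Completeness.** From the entry layer on, let $\mathcal F_h$ contain the optimal action-value functions of the $N$ worlds. These classes are closed under $\mathcal T_h$, since in these layers only the final rewards depend on $j$.

By (F3), their backups to the switch layer are two constant functions. Each further backup through the gate has the form $(s,a)\mapsto a+\text{constant}$. So two functions per layer suffice there, and they do not depend on the instance.

**Coverage.** By (F3) with $k=j$, Lemma B.2(3) applies. The entry law under $\pi^*$ is at most $P_{\mathsf R}^j+50^{-L}P_{\mathsf U}^j$. Under $\pi^{\rm ref}$ it is at least $\frac14(P_{\mathsf R}^j+P_{\mathsf U}^j)$. Their ratio is $O(1)$ everywhere. It is $O(\beta)$ at decision states with $z_j=1$, by (F2), and $O(50^{-L})$ at noise states.

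In a decision lock with $z_j=-1$, the ratio grows by a factor of at most $2$, by Lemma B.1. In the other decision locks it grows by at most $2^K\le2/\beta$. In noise locks it grows by at most $2^{2K}\le2^L$. It is therefore $O(1)$ in all locks.

The sink receives constant reference mass through the null state, and the gate contributes $O(L)$ by Lemma B.2(2). Hence $C^{\pi^*}=O(L)$.

**Information.** Let $E'$ be the event that every block of every observed episode contains a $0$. Its probability is at least $1-nL2^{-L}\ge0.9$. Given $E'$, Lemma B.2(1) shows that the entry states are i.i.d. from $\frac12(P_{\mathsf R}^j+P_{\mathsf U}^j)$, independently of the gate actions and rewards.

Let $P_0$ use uniform noise codes, noise prizes of mean $1/2$, and decision prizes drawn as if $z_j=\sigma$. Per episode, the three changes contribute KL divergence at most $\gamma^2$, $O(2^{-2K})$ and $O(\beta2^{-K})$, respectively. Each is $O(\beta^2)$, which proves (P3). ∎

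## Appendix C. Technical Tools

Chain rules for the Hellinger distance go back at least to Jayram (2009). We need a version that weights each step by the smaller of the two occupancies.

**Lemma C.1.** Let $P$ and $P'$ be laws of Markov chains $X_0,\dots,X_H$ with the same initial law. Let $g_h(x)$ be the squared Hellinger distance between their laws of $X_h$ given $X_{h-1}=x$. Then:

- (a) ${\rm Hel}^2(P,P')\le4H\sum_h\sum_x\min\{P(X_{h-1}=x),P'(X_{h-1}=x)\}\,g_h(x)$;
- (b) $\mathbb E_Pg_h(X_{h-1})\le4\,{\rm Hel}^2(P,P')$ for each $h$.

We apply the lemma with $X_0=s_1$ and $X_h=(a_h,r_h,s_{h+1})$.

*Proof.* (a) Telescoping the affinities $\sum\sqrt{PP'}$ of successive prefixes gives
$${\rm Hel}^2(P,P')=\sum_h\sum_{x_{0:h-1}}\sqrt{P(x_{0:h-1})P'(x_{0:h-1})}\;g_h(x_{h-1}).$$
For $0\le u\le v$,
$$\sqrt{uv}=u+\sqrt u(\sqrt v-\sqrt u)\le(H+1)u+\frac{(\sqrt v-\sqrt u)^2}{4H}.$$
We have $g_h\le2$, and marginalization does not increase the Hellinger distance. So the last term contributes at most $\frac12{\rm Hel}^2(P,P')$ in total. Rearrange, and bound the sum of minima over prefixes ending at $x$ by the minimum of the two sums.

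(b) Let $p,p'$ be the laws of $X_{h-1}$, and let $T,T'$ be the kernels at step $h$. By the triangle inequality and marginalization,
$${\rm Hel}(p\otimes T,p\otimes T')\le{\rm Hel}(p\otimes T,p'\otimes T')+{\rm Hel}(p',p)\le2\,{\rm Hel}(P,P').$$
The square of the left side is $\mathbb E_Pg_h(X_{h-1})$. ∎
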